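\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\scrX}{\mathcal{X}}
\newcommand{\scrY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{A Short Proof of the Conic Relaxation of\\ Distributionally Robust Cox Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Wise and Paschalidis bound the value of a Wasserstein {\em Distributionally Robust Learning (DRL)} version of Cox regression by an exponential conic program. They also state that the bound is an equality when the covariates range over $\R^d$. We prove the bound in a few lines, for every $\ell_p$ transport cost, from H\"older's inequality. A supporting line of a concave function of one variable then gives a reverse bound, which yields the equality for $p=1$. For every $p>1$ the equality is false in general. We show that it holds in exactly three degenerate cases and give a counterexample with two data points. Thus each assertion of the theorem is proved on every instance for which it is true, without appeal to a Wasserstein duality theorem, a minimax theorem or convex conjugates.
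\end{abstract}

\paragraph*{Data and Code Availability}
No data or code are used. The examples can be checked by hand.

\paragraph*{Institutional Review Board (IRB)}
This work involves no human subjects.

\section{Introduction}

The proportional hazards model of \citet{cox} relates covariates to a possibly censored event time. Its coefficients are usually fitted to the sample as recorded. {\em Distributionally Robust Learning (DRL)} fits them to the least favorable distribution near the sample, in order to guard against errors in the data. This is a min-max problem over probability measures, and it has to be reduced to finitely many variables before it can be solved. This paper gives a short proof of such a reduction.

\subsection{Related Works}

The model studied here, DRL-Cox, and its conic relaxation are due to \citet{jin}. Their proof starts from the strong duality theorem of \citet{gao} and restricts perturbed durations to the observed ones. It then writes the loss as a biconjugate, invokes a minimax theorem twice, and finds the domain of the conjugate from a gradient and a Hessian. This follows the treatment of convex losses by \citet[Thm.~6.3]{esfahani}. The argument ends with the upper bound and does not derive the reverse inequality. We know of no other proof. The robust survival models of \citet{hu} and \citet{kim} reweight the sample and lead to different programs.

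Several ideas that we use come from the general theory of Wasserstein DRL. Integrating a pointwise inequality along a coupling is the standard way to bound a worst-case loss. For the resulting Lipschitz bounds, see \citet[Thm.~5]{kuhn} and \citet[Thm.~3.1]{chu}, who need a Lipschitz condition only at the data points. The idea of using concavity of the worst-case loss in the radius is taken from \citet{zhang}, who derive strong duality from it. Sending mass far away in the steepest direction of the loss is also a known device \citep{esfahani,sa19}. Finally, we keep the observation of \citet{jin} that only observed durations matter.

The closest exact reformulations are those for logistic regression, with label changes \citep{sa15} and with categorical features \citep{selvi}. There the cost of a discrete change is added to the cost of moving the continuous features. In DRL-Cox the costs of the duration and the covariates add in this way when $p=1$.

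\subsection{Main Contribution}

The main theorem of \citet{jin} makes two assertions for every $\ell_p$ norm: the conic program is an upper bound, and it is exact when the covariate space is $\R^d$.

Our first contribution is a short proof (Theorem~\ref{thm:main}) of the first assertion for all $p$ and of the second for $p=1$. It uses two outside facts: H\"older's inequality with its case of equality, and the existence of a supporting line for a concave function of one real variable. For general $p$, the same proof shows that the program costs no more than the robust problem with its radius enlarged by the factor $2^{1-1/p}$.

Our second contribution is a correction. The second assertion cannot be proved as printed, because it is false for every $p>1$. Proposition~\ref{prop:exact} determines all instances on which it holds. This proposition is not needed for Theorem~\ref{thm:main}.

Sec.~\ref{sec:prel} sets up the model. Sec.~\ref{sec:form} proves the theorem and then the exactness criterion. Sec.~\ref{sec:ex} contains two counterexamples, and Sec.~\ref{sec:conc} concludes.

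\medskip
\noindent{\bf Notational Conventions:} Vectors are in boldface and $\bbeta'\bx$ is the inner product. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, with $1/\infty=0$. The empirical distribution of the data is $\hat{\PP}_N$. The value of a minimization problem means its infimum.

\section{Background Material}\label{sec:prel}

\subsection{Cox Regression Model}

The data are $\bz_i=(\bx_i,y_i,\zeta_i)$ for $i=1,\dots,N$. Here $\bx_i\in\scrX\subseteq\R^d$ is a covariate vector, $y_i\in\scrY\subseteq[0,\infty)$ is a duration, and $\zeta_i$ is $0$ for a censored point and $1$ for an uncensored one. We number the points so that $y_1\ge\dots\ge y_N$, with ties allowed. For a coefficient vector $\bbeta\in\R^d$, the weight of the risk set at time $y$ is
\[
S(y)=\sum_{j:\,y_j\ge y}e^{\bbeta'\bx_j}.
\]
Classical Cox regression minimizes $\sum_i\zeta_i[\log S(y_i)-\bbeta'\bx_i]$.

\subsection{DRL formulation for the Cox Model}

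\begin{definition}[Wasserstein Ball]
Moving a unit of mass from $\bz_i$ to $(\bx,y,\zeta_i)$ costs
\[
r_i(\bx,y)=\|(\bx-\bx_i,\,y-y_i)\|_p ,
\]
and the indicator $\zeta_i$ cannot be changed. The ball $\Omega_t$ consists of the distributions on $\scrX\times\scrY\times\{0,1\}$ that have a coupling with $\hat{\PP}_N$ of expected cost at most $t$.
\end{definition}

Fixed indicators are the convention in the proof of \citet{jin}, where a censored point contributes zero and an uncensored point is perturbed in $(\bx,y)$ only. Sec.~\ref{sec:flip} shows that even the upper bound fails without this convention.

Given a loss $l$ and a radius $\epsilon\ge0$, the value of the DRL problem is
\begin{equation}\label{eq:dro}
J(\epsilon)=\inf_{\bbeta\in\R^d}V(\bbeta,\epsilon),
\qquad\text{where}\quad
V(\bbeta,t)=\sup_{\PP\in\Omega_t}\mathbb{E}_{\PP}[l(\bx,y,\zeta,\bbeta)].
\end{equation}

\subsection{Choice of Loss Function}

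The loss of \citet{jin} is $l(\bx,y,\zeta,\bbeta)=\zeta f(\bx,y)$, where
\[
f(\bx,y)=\log\bigl(e^{\bbeta'\bx}+S(y)\bigr)-\bbeta'\bx
=\log\bigl(1+S(y)e^{-\bbeta'\bx}\bigr)\ge0 .
\]
The function $S$ is always computed from the unperturbed data. We suppress the dependence of $S$ and $f$ on $\bbeta$.

A coupling with $\hat{\PP}_N$ is described by probability measures $\PP_1,\dots,\PP_N$ on $\scrX\times\scrY$, where $\PP_i$ is the law of the destination of the $i$th point. Hence
\begin{equation}\label{eq:V}
V(\bbeta,t)=\sup\left\{\avg\zeta_i\int f\,d\PP_i\;:\;\avg\int r_i\,d\PP_i\le t\right\}.
\end{equation}

\section{Formulation of a DRL-Cox Model}\label{sec:form}

\subsection{Tractable form of DRL-Cox}

The exponential conic program of \citet{jin} is
\begin{equation}\label{eq:prog}
\begin{aligned}
U(\epsilon)=\inf_{\bbeta\in\R^d,\ \alpha\in\R,\ \bs\in\R^N}\quad
&\epsilon\|(\bbeta,\alpha)\|_q+\avg\zeta_is_i\\
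\text{s.t.}\quad
&s_i\ge\log\Bigl(e^{\bbeta'\bx_i}+\sum_{j=1}^ke^{\bbeta'\bx_j}\Bigr)-\bbeta'\bx_i-\alpha(y_i-y_k),
\quad 1\le i\le k\le N.
\end{aligned}
\end{equation}
Among indices $k$ with the same duration, the last gives the strongest constraint, and for it the inner sum is $S(y_k)$. The constraints are therefore equivalent to
\begin{equation}\label{eq:con}
s_i\ge f(\bx_i,y_k)-\alpha(y_i-y_k),\qquad 1\le i\le k\le N.
\end{equation}

The proof below has two phases. The first extends \eqref{eq:con} from the points $(\bx_i,y_k)$ to all points $(\bx,y)$ and integrates. The second builds a feasible solution in which $\alpha$ is the slope of the worst-case loss as a function of the radius.

\begin{theorem}[Relaxation of DRL-Cox]\label{thm:main}
Let $\epsilon\ge0$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] For any $\scrX$ and $\scrY$, we have $J(\epsilon)\le U(\epsilon)$.
\item[(ii)] If $\scrX=\R^d$, then also $U(\epsilon)\le J(2^{1/q}\epsilon)$. In particular, $U(\epsilon)=J(\epsilon)$ when $p=1$.
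\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(\bbeta,\alpha,\bs)$ be feasible, and fix $i$ and $(\bx,y)$. Let $k$ be the last index with $y_k\ge\min(y,y_i)$. Then $k\ge i$, $S(y)\le S(y_k)$ and $0\le y_i-y_k\le|y-y_i|$, so \eqref{eq:con} gives
\begin{equation}\label{eq:time}
f(\bx_i,y)\le f(\bx_i,y_k)\le s_i+|\alpha|\,|y-y_i| .
\end{equation}
Since $1+Ce^{-u}\le(1+C)e^{|u|}$ for $C\ge0$ and $u\in\R$, we also have
\begin{equation}\label{eq:space}
f(\bx,y)\le f(\bx_i,y)+|\bbeta'(\bx-\bx_i)| .
\end{equation}
By H\"older's inequality, these two bounds combine to
\begin{equation}\label{eq:key}
f(\bx,y)\le s_i+\|(\bbeta,\alpha)\|_q\,r_i(\bx,y).
\end{equation}
Substituting \eqref{eq:key} in \eqref{eq:V} yields $V(\bbeta,\epsilon)\le\epsilon\|(\bbeta,\alpha)\|_q+\avg\zeta_is_i$, which proves (i).

\medskip
(ii) If every point is censored, then $\bbeta=\bzero$ and $\alpha=0$ give $U(\epsilon)=0$. If $\epsilon=0$, then for any $\bbeta$ the choice $s_i=f(\bx_i,y_i)$ is feasible for large $\alpha$ and costs $V(\bbeta,0)$. So assume that $\epsilon>0$ and that $\zeta_m=1$ for some $m$.

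Fix $\bbeta$ and $\rho>0$. The function $t\mapsto V(\bbeta,t)$ is finite by the proof of (i). It is concave because both sums in \eqref{eq:V} are linear in $(\PP_1,\dots,\PP_N)$. Let $\alpha$ be the slope of a supporting line at $\rho$, so that
\begin{equation}\label{eq:support}
V(\bbeta,t)-\alpha t\le V(\bbeta,\rho)-\alpha\rho\qquad\text{for all }t\ge0 .
\end{equation}
We test \eqref{eq:support} on two perturbations of the data.

{\em Move one covariate vector.} Choose $\bv$ with $\|\bv\|_p=1$ and $\bbeta'\bv=\|\bbeta\|_q$, and move $\bx_m$ to $\bx_m-Nt\bv$, at cost $t$. Since $S(y_m)\ge e^{\bbeta'\bx_m}$, the moved point has loss at least $Nt\|\bbeta\|_q$. Hence $V(\bbeta,t)\ge t\|\bbeta\|_q$, and letting $t\to\infty$ in \eqref{eq:support} gives
\begin{equation}\label{eq:slope}
\alpha\ge\|\bbeta\|_q .
\end{equation}

{\em Move the durations.} Let $s_i$ be the least value allowed by \eqref{eq:con}, and let $k_i\ge i$ be an index at which \eqref{eq:con} is tight. Move each uncensored $y_i$ to $y_{k_i}$, at total cost $t=\avg\zeta_i(y_i-y_{k_i})$. Then
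\begin{equation}\label{eq:lower}
\avg\zeta_is_i=\avg\zeta_if(\bx_i,y_{k_i})-\alpha t
\le V(\bbeta,t)-\alpha t\le V(\bbeta,\rho)-\alpha\rho .
\end{equation}

Now take $\rho=2^{1/q}\epsilon$. By \eqref{eq:slope}, $\epsilon\|(\bbeta,\alpha)\|_q\le\alpha\rho$. Adding this to \eqref{eq:lower} gives $U(\epsilon)\le V(\bbeta,\rho)$ for every $\bbeta$, which proves (ii).
\end{proof}

\subsection{Exactness Analysis}

It remains to decide when equality holds for $p>1$. The obstruction is that \eqref{eq:space} is strict whenever $\bbeta'\bx\ne\bbeta'\bx_i$, while for $p>1$ and $\bbeta\ne\bzero$ H\"older's inequality is strict whenever the point moves and $\bbeta'\bx=\bbeta'\bx_i$. Every move therefore loses something in \eqref{eq:key}. The next result turns this into a gap between the optimal values.

\begin{proposition}[Exactness Criterion]\label{prop:exact}
Let $\scrX=\R^d$ and $1<p\le\infty$. Then $U(\epsilon)=J(\epsilon)$ if and only if at least one of the following holds:
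\begin{enumerate}
\item[(a)] $\epsilon=0$;
\item[(b)] every uncensored point has the shortest duration $y_N$;
\item[(c)] $\bbeta=\bzero$ is optimal in \eqref{eq:dro}.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Sufficiency.} Case (a) follows from Theorem~\ref{thm:main}, and both values are zero if every point is censored. Otherwise, apply \eqref{eq:slope} and \eqref{eq:lower} with $\rho=\epsilon$. For each $\bbeta$ they give a feasible $(\bbeta,\alpha,\bs)$ with
\[
\alpha\ge\|\bbeta\|_q
\qquad\text{and}\qquad
\epsilon\alpha+\avg\zeta_is_i\le V(\bbeta,\epsilon).
\]
In case (c), take $\bbeta=\bzero$, for which the penalty in \eqref{eq:prog} is exactly $\epsilon\alpha$. In case (b), the constraints of the uncensored points do not involve $\alpha$. We may then replace $\alpha$ by $0$, raising the $s_i$ of censored points at no cost, and the penalty becomes $\epsilon\|\bbeta\|_q\le\epsilon\alpha$. In both cases $U(\epsilon)\le J(\epsilon)$.

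\medskip
{\em Necessity.} Suppose that (a), (b) and (c) all fail. With each $s_i$ at its least feasible value, the objective of \eqref{eq:prog} is continuous in $(\bbeta,\alpha)$ and at least $\epsilon\|(\bbeta,\alpha)\|_q$. So an optimal solution $(\bbeta,\alpha,\bs)$ exists. If $\bbeta=\bzero$, then $U(\epsilon)\ge V(\bzero,\epsilon)>J(\epsilon)$ and we are done. Assume $\bbeta\ne\bzero$, and put
\[
b=\|\bbeta\|_q,\qquad
\lambda=\|(\bbeta,\alpha)\|_q,\qquad
a_i=f(\bx_i,y_i),\qquad
B=\epsilon b+\avg\zeta_ia_i .
\]

We first check that $B<U(\epsilon)$. We always have $b\le\lambda$ and $a_i\le s_i$. If $\alpha\ne0$, then $b<\lambda$ because $q<\infty$. If $\alpha=0$, then an uncensored point with $y_i>y_N$, which exists since (b) fails, has $a_i<f(\bx_i,y_N)\le s_i$.

Let $\chi_i(y)$ be $1$ if $S(y)>S(y_i)$ and $0$ otherwise. Let $M=\max_if(\bx_i,y_N)$, so that $f(\bx_i,y)\le M$ for all $i$ and $y$. We claim that there is $c>0$ such that, for all $i$ and $(\bx,y)$,
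\begin{align}
f(\bx,y)&\le a_i+b\,r_i(\bx,y)+M\chi_i(y),\label{eq:A}\\
f(\bx,y)&\le s_i+\lambda\,r_i(\bx,y)-c\,\chi_i(y).\label{eq:B}
\end{align}
Adding $c$ times \eqref{eq:A} to $M$ times \eqref{eq:B} cancels $\chi_i$. Substituting the result in \eqref{eq:V} gives
\[
J(\epsilon)\le V(\bbeta,\epsilon)\le\frac{cB+MU(\epsilon)}{c+M}<U(\epsilon),
\]
so it suffices to prove the claim.

Inequality \eqref{eq:A} follows from \eqref{eq:space} and $f(\bx_i,y)\le a_i+M\chi_i(y)$. When $\chi_i(y)=0$, inequality \eqref{eq:B} is \eqref{eq:key}. So let $\chi_i(y)=1$. Then $y\le y_j<y_i$ for some $j$, and hence $r:=r_i(\bx,y)\ge|y-y_i|\ge g$, where $g$ is the least positive difference of two observed durations. Write $u=|\bbeta'(\bx-\bx_i)|$ and $F=f(\bx_i,y)$. Using $\log(1-w)\le-w$, we sharpen \eqref{eq:space} to
\[
f(\bx,y)\le\log\bigl(1+(e^F-1)e^u\bigr)
=F+u+\log\bigl(1-e^{-F}(1-e^{-u})\bigr)
\le F+u-e^{-M}(1-e^{-u}).
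\]
Together with \eqref{eq:time}, this gives
\[
s_i+\lambda r-f(\bx,y)\ \ge\ \bigl[\lambda r-|\alpha|\,|y-y_i|-u\bigr]+e^{-M}(1-e^{-u}).
\]
Both terms on the right are nonnegative, the first by H\"older's inequality. Set
\[
\tau=\tfrac12(\lambda-|\alpha|)g,\qquad c=e^{-M}(1-e^{-\tau}).
\]
Since $\bbeta\ne\bzero$ and $q<\infty$, we have $\lambda>|\alpha|$, and so $0<c\le\tau$. If $u\le\tau$, the first term is at least $(\lambda-|\alpha|)g-\tau=\tau\ge c$. If $u>\tau$, the second term is at least $c$. This proves \eqref{eq:B}.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $d=1$, $N=2$, $\scrX=\R$ and $\scrY=[0,\infty)$.

\subsection{A Dataset with a Strict Gap for Every $p>1$}

Take $\bz_1=(0,2,1)$, $\bz_2=(1,1,1)$ and $\epsilon=1/16$. Conditions (a) and (b) of Proposition~\ref{prop:exact} fail. The constraints \eqref{eq:con} read
\[
s_1\ge\log2,\qquad s_1\ge\log(2+e^{\beta})-\alpha,\qquad s_2\ge\log(2+e^{-\beta}).
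\]
They are satisfied by $\beta=\alpha=s_1=\log2$ and $s_2=\log(5/2)$. Since $\|(\beta,\alpha)\|_q\le2\log2$,
\[
J(\epsilon)\le U(\epsilon)\le\tfrac18\log2+\tfrac12\log5=\tfrac18\log1250 .
\]
On the other hand, $V(0,\epsilon)$ is at least the empirical loss at $\beta=0$, which is
\[
\tfrac12(\log2+\log3)=\tfrac18\log1296 .
\]
So (c) fails as well. Hence $J(\epsilon)<U(\epsilon)$ for every $p\in(1,\infty]$, although the covariate is unrestricted.

\subsection{A Dataset with Movable Event Indicators}\label{sec:flip}

Suppose that the transport cost were the $\ell_p$ distance between whole triples $(\bx,y,\zeta)$, so that an indicator could be changed at unit cost. Take $\bz_1=(0,1,1)$, $\bz_2=(0,1,0)$ and $0<\epsilon\le1/2$. The feasible solution $\beta=\alpha=0$, $s_1=s_2=\log3$ shows that $U(\epsilon)\le\frac12\log3$. Moving mass $\epsilon$ from $\bz_2$ to $\bz_1$ costs $\epsilon$ and gives expected loss $(\frac12+\epsilon)\log3$ for every $\beta$. Under this reading, \eqref{eq:prog} would not be an upper bound for any $p$.

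\section{Conclusion and Further Direction}\label{sec:conc}

The relaxation of \citet{jin} follows from the single pointwise inequality \eqref{eq:key}. With unrestricted covariates, one supporting line and two explicit perturbations give
\[
J(\epsilon)\le U(\epsilon)\le J(2^{1/q}\epsilon).
\]
The program is thus an exact reformulation for the $\ell_1$ cost. For the other $\ell_p$ costs it is strictly conservative, apart from the three cases of Proposition~\ref{prop:exact}.

We do not claim that the factor $2^{1/q}$ is best possible for $p>1$. It would be useful to find the best factor, and to bound the distance between the coefficients returned by \eqref{eq:prog} and those that solve \eqref{eq:dro}.

\end{document}
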